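# Forgetting without Mixing in Misspecified Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction filter of a finite hidden Markov model when it is fed with data generated by another model. Known stability results in this situation rest on a mixing property of the assumed transition matrix. We prove that the noise in the data can replace this property. The filter forgets its initial condition for *every* transition matrix if and only if the assumed observation densities are linearly independent, and it then does so at a rate which depends neither on the matrix nor on the law of the true signal. For primitive matrices whose nonzero entries are at least $\varepsilon$, the time scale of exponential forgetting is a power of $\log(1/\varepsilon)$, instead of a power of $1/\varepsilon$. The same holds for the gradient of the filter and for the geometric ergodicity of the extended Markov chain. For Gaussian observations with affinely independent means we obtain the exact orders, $n^{-1/2}$ and $\log^2(1/\varepsilon)$.

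**Key words.** HMM, Misspecified model, Prediction filter, Observability, Uniform forgetting, Nonintersecting paths, Product of random matrices.

## 1. Introduction

The subject of this paper is the stability of the filter in a hidden Markov model (HMM) which may be wrong by an arbitrary amount. The data are generated under a probability measure $\mathbf P_\bullet$ as follows.

- The true signal $X=\{X_n,n\ge0\}$ takes values in a finite set $S_\bullet$. Its law is arbitrary, and need not be Markov or stationary.
- Given $X$, the observations $\{Y_n,n\ge0\}$ are independent. When $X_n=i$, the observation $Y_n$ has a positive density $b_\bullet^i$ with respect to a $\sigma$-finite measure $\lambda$ on $\mathbb R^d$.

The assumed model has state space $S=\{1,\dots,N\}$ with $N\ge2$, a stochastic matrix $Q=(q^{i,j})$, and positive probability densities $b=(b^i)$ with respect to $\lambda$. Its prediction filter is

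$$p_{n+1}=\frac{Q^*B(Y_n)p_n}{b^*(Y_n)p_n},\qquad p_0=p, \tag{1}$$

where $B(y)=\operatorname{diag}(b^i(y))$ and $^*$ denotes transposition. We write $p'_n$ for the solution started from another probability vector $p'$. Further, $\|\cdot\|$ is the $L_1$-norm, $e=(1,\dots,1)^*$, and

$$\delta(y)=\max_i b^i(y)\,/\min_i b^i(y).$$

Le Gland and Mevel [LM] proved that if $Q$ is primitive, with index $r$ and smallest nonzero entry $\varepsilon$, then $\|p_n-p_n'\|$ decays exponentially, on a time scale at most of order $\varepsilon^{-r}$. They built on this an ergodic theory for the filter and its gradient, intended for identification. However, an identification procedure explores matrices with small or zero entries, and there the bound degenerates. We ask what can be said without any help from $Q$. The answer is governed by a condition on the assumed densities alone.

**Assumption A.** The functions $b^1,\dots,b^N$ are linearly independent in $L_1(\lambda)$.

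**Example 1.1 (Conditionally Gaussian Observations).** If $b^i$ is the Gaussian density with mean $h^i\in\mathbb R^d$ and identity covariance matrix, then Assumption A holds as soon as the $h^i$ are distinct, even for $d=1$. For a finite observation alphabet, Assumption A says that the emission matrix has rank $N$.

**Example 1.2 (A Tie).** In Example 1.1 take $N=2$, $d=1$, $h^1=-h^2=\frac12$ and $Q=I$. Let $Y_n=V_n$ be a standard Gaussian white noise. Then $x_n=\log(p_n^1/p_n^2)$ is a centered random walk, and $x_n-x_n'$ is constant. Hence $\|p_n-p_n'\|$ tends to zero in probability, but neither almost surely nor exponentially fast. This kind of behavior was noticed by Berk [Be]. If instead $Y_n=V_n-V_{n-1}$, then $x_n$ is tight and there is no forgetting. The conditional independence of the data therefore cannot be replaced by mere weak dependence.

Our results are the following.

**Forgetting for every transition matrix.** Theorem 2.1 shows that Assumption A is necessary and sufficient for forgetting to hold for all $Q$. It gives a rate which is uniform over all stochastic matrices, including reducible and periodic ones, and over all true signals.

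**Exponential forgetting.** Theorem 3.1 replaces the time scale $\varepsilon^{-r}$ by a power of $\log(1/\varepsilon)$. The supremum over $Q$ is inside the expectation, so that $Q$ may be estimated from the same data. Proposition 3.2 shows that a time of order $1/\varepsilon$ can be needed when Assumption A fails. As an application, Corollary 3.3 shows that every model can be matched, within $O(\varepsilon)$ log-likelihood per observation, by a predictor whose memory is a power of $\log(1/\varepsilon)$.

**Sharp rates.** For Gaussian observations with affinely independent means, Theorem 4.1 gives the rate $n^{-1/2}$ for arbitrary $Q$ and the time scale $\log^2(1/\varepsilon)$ for primitive $Q$. The constants are explicit, and both orders are optimal.

**Gradient and geometric ergodicity.** Theorems 5.1 and 5.2 carry the new time scale over to the gradient and to the extended Markov chain, with no moment condition on $\delta$.

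The exponent in the general Theorems 2.1 and 3.1 depends on $N$ and is not optimized. We do not know whether the orders of Theorem 4.1 hold under Assumption A alone.

Since [LM], the misspecified theory has been extended to general state spaces by Douc *et al.* [DFMP], Douc and Moulines [DM], and Gerber and Whiteley [GW], and to nonparametric models by Lehéricy [L]. In these works the contraction comes from a global or local Doeblin condition on the assumed transitions.

For a *correctly specified* model it is known that the observations themselves stabilize the filter, see Atar and Zeitouni [AZ], Chigansky [C], and van Handel [vH]. The closest result to ours is due to Golowich, Moitra, and Rohatgi [GMR], who obtain exponential forgetting for arbitrary transitions under a quantitative form of Assumption A. That condition was introduced by Even-Dar, Kakade, and Mansour [EKM], who also treat small model errors. These arguments use the fact that the data follow, exactly or nearly, the law assumed by the filter. Example 1.2 shows that the conclusion of [GMR] is false under misspecification. We know of no earlier result in which observability alone yields stability for an arbitrarily wrong model.

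The mechanism used here is that of Imry and Ma [IM] and Aizenman and Wehr [AW] for random field systems: two competing explanations of the data cannot keep comparable weights, because the noise makes their log-likelihood ratio fluctuate. For two states, the matrix products involved are those of the random field Ising chain, whose top Lyapunov exponent is studied in [DH] and [GG]. For general $N$ and $Q$, the difficulty is that the competing explanations depend on the noise themselves. We handle this by a downward induction on the number of posterior paths that can avoid each other. Finally, Atnip *et al.* [AFGQ] obtain uniform gaps between Lyapunov exponents when all entries of the matrices receive independent absolutely continuous noise. In (1) the noise is diagonal and may take finitely many values, and by Example 1.2 there is no uniform gap.

## 2. Forgetting for an Arbitrary Transition Matrix

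Let $\operatorname{osc}$ denote the maximum minus the minimum. For $p,p'$ with the same support, let $d_H(p,p')=\operatorname{osc}\log(p'^i/p^i)$ be their Hilbert distance, the oscillation being taken over the support. This distance does not increase along (1). We set

$$\kappa=15^{-N}.$$

In Sections 2 and 3, constants depend only on $b$ and $b_\bullet$, and never on $Q$ or on the law of $X$.

**Theorem 2.1.** *The following statements are equivalent.*

(i) *Assumption A holds.*

(ii) *For every stochastic matrix $Q$ and all positive $p,p'$, the difference $\|p_n-p_n'\|$ tends to zero in $\mathbf P_\bullet$-probability.*

(iii) *There is a constant $C$ such that, for every stochastic matrix $Q$, every $p$ and every $n\ge1$, with $\mathbf P_\bullet$-probability at least $1-Cn^{-\kappa}$,*

$$\|p_n-p_n'\|\le\big(e^{d_H(p,p')}-1\big)\exp(-n^\kappa)\quad\text{for all }p'\text{ with the same support as }p.$$

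We call *chain* the law $\mu$ of an $S$-valued Markov sequence $\xi=(\xi_k)$, not necessarily homogeneous, indexed by a finite set of times. We write $\mu[\varphi]$ for expectations. To *tilt* $\mu$ by $\varphi\ge0$ is to form the probability measure $\varphi\mu/\mu[\varphi]$. Tilting a chain by a product of functions of single coordinates gives a chain, and so does restricting it to a subset of times.

The *posterior chain* on $\{0,\dots,n\}$ is the chain with initial law $p$ and transition matrix $Q$, tilted by $\prod_{k<n}b^{\xi_k}(Y_k)$. Its marginal at time $n$ is $p_n$.

For a set of times $W$, define the *avoidance probability* of $j$ independent samples by

$$A_j(\mu,W)=\mu^{\otimes j}\big[\,\xi^1_k,\dots,\xi^j_k\text{ are distinct for every }k\in W\,\big].$$

We write $A_j(\mu)$ when $W$ is the whole time set. The link with forgetting is the path switching argument of Karlin and McGregor [KM].

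**Lemma 2.2.** *Let $\mu$ be a chain on $\{0,\dots,n\}$, and let $\Pi(x,z)=\mu[\xi_0=x,\xi_n=z]$. Then*

$$\sum_{x,x',z,z'}\big|\Pi(x,z)\Pi(x',z')-\Pi(x,z')\Pi(x',z)\big|\le2A_2(\mu). \tag{2}$$

*In particular, $|\operatorname{Cov}_\mu(f(\xi_0),g(\xi_n))|\le\operatorname{osc}(f)\,A_2(\mu)$ whenever $|g|\le1$.*

**Proof.** Exchanging two paths after their first meeting preserves $\mu^{\otimes2}$. Hence the pairs of paths which meet contribute equally to the two products in (2). The other pairs have total mass $A_2(\mu)$ in each product. For the last claim, center $f$ so that $|f|\le\frac12\operatorname{osc}(f)$, and sum the differences in (2) against $f(x)g(z)$. ∎

The main estimate of the paper is the next one. Define $k_{N+1}=0$ and $k_j=15k_{j+1}+66$, so that $k_2+1\le1/(3\kappa)$.

**Proposition 2.3.** *Let $\nu$ be a probability distribution on $\mathbb R^d$ such that $\delta\le K$ holds $\nu$-a.s., and such that no nontrivial linear combination of the $b^i$ vanishes $\nu$-a.s. For $2\le j\le N+1$ there is a constant $T_j$, depending only on $b$ and $\nu$, with the following property.*

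*Let $T\ge T_j$ and $n\ge T^{k_j}$ be integers, let $Y_1,\dots,Y_n$ be independent with law $\nu$, and let $\mu_Y$ be obtained by tilting an arbitrary deterministic chain on $\{1,\dots,n\}$ by $\prod_k b^{\xi_k}(Y_k)$. Then*

$$\mathbf P\big[A_j(\mu_Y)>e^{-T}\big]\le1/T.$$

The proof is given in Appendix A.

**Corollary 2.4.** *Under Assumption A there are constants $T_2$ and $C$ such that, for all integers $T\ge T_2$ and $n\ge CT^{k_2}$, and all $Q$ and $p$, the posterior chain $\mu$ on $\{0,\dots,n\}$ satisfies*

$$\mathbf P_\bullet\big[A_2(\mu)>e^{-T}\,\big|\,X\big]\le2/T.$$

**Proof.** The subspaces $\{c\in\mathbb R^N:c^*b=0\ \lambda\text{-a.e. on }\{\delta\le K\}\}$ decrease with $K$, and their intersection is trivial. Fix $K$ such that this subspace is trivial, and write

$$\mathbf 1_{\{\delta\le K\}}\,\min_i b_\bullet^i\;\lambda=\theta\nu,$$

where $0<\theta\le1$ and $\nu$ is a probability distribution. Then $\nu$ satisfies the hypotheses of Proposition 2.3.

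Given $X$, the observations can be generated as follows. Each time $k<n$ is independently declared *free* with probability $\theta$. At a free time $Y_k$ is drawn from $\nu$, and otherwise it is drawn from the residual distribution.

Take $C=8/\theta$. By the Chernoff bound, there are at least $\theta n/2\ge T^{k_2}$ free times, except with probability $e^{-\theta n/8}\le1/T$. Condition on the set of free times and on the other observations. Proposition 2.3 then applies to the restriction of $\mu$ to the free times, and restriction can only increase $A_2$. ∎

**Proof of Theorem 2.1.** Assume (i). With $f=p'/p$ and $\mu$ the posterior chain started from $p$,

$$g^*(p_n'-p_n)=\frac{\operatorname{Cov}_\mu(f(\xi_0),g(\xi_n))}{\mu[f(\xi_0)]}.$$

By Lemma 2.2, $\|p_n-p_n'\|\le(e^{d_H(p,p')}-1)A_2(\mu)$. For large $n$, Corollary 2.4 applies with $T=\lceil n^\kappa\rceil$, and the remaining values of $n$ are absorbed in the constant. This proves (iii), which clearly implies (ii).

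Suppose now that Assumption A fails. Since every $b^i$ has integral one, there are probability vectors $u,v$ with disjoint supports such that $b^*u=b^*v$ holds $\lambda$-a.e. Define $Q$ by

$$q^{i,\cdot}=v\quad\text{if }v^i>0,\qquad q^{i,\cdot}=u\quad\text{otherwise}. \tag{3}$$

After one step the filter lies on the segment $[u,v]$, and almost surely (1) fixes every point of this segment. Take $p,p'$ positive, with $p'/p$ equal to one constant on the support of $v$ and to a smaller constant elsewhere. Then $p_1\ne p_1'$, so (ii) fails. ∎

**Remark 2.5.** The proof of (iii) allows $Q$ to vary with time in any deterministic way. It also allows a true signal with values in any space, provided that the conditional laws of the observations dominate a fixed measure $\theta\nu$ as above.

## 3. Exponential Forgetting for a Primitive Transition Matrix

For $0<\varepsilon\le\frac12$, let $\mathscr Q_\varepsilon$ be the set of primitive stochastic matrices whose nonzero entries are at least $\varepsilon$. Put

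$$G_{m,n}=B(Y_m)Q\cdots B(Y_{n-1})Q,$$

so that $p_n^*$ is proportional to $p_m^*G_{m,n}$.

We use the following form of Birkhoff's contraction coefficient. For a nonnegative matrix $G$ without zero row and a positive vector $\beta$, let $G^\beta(x,z)=G(x,z)\beta(z)/(G\beta)(x)$, and let

$$\tau(G)=\sup_{\beta>0}\ \max_{x,x'}\tfrac12\|G^\beta(x,\cdot)-G^\beta(x',\cdot)\|\le1.$$

We have $(G_1G_2)^\beta=G_1^{G_2\beta}G_2^\beta$, and the Dobrushin coefficient of stochastic matrices is submultiplicative [S]. Hence $\tau(G_1G_2)\le\tau(G_1)\tau(G_2)$. Define

$$\tau_{m,n}=\sup_{Q\in\mathscr Q_\varepsilon}\tau(G_{m,n}).$$

The vector $p_n$ is a convex combination of the rows of $G_{0,n}^e$. Therefore $\|p_n-p_n'\|\le2\tau_{0,n}$ for all $p,p'$ and all $Q\in\mathscr Q_\varepsilon$.

**Theorem 3.1.** *Under Assumption A there is a constant $C$ such that, with*

$$n_\varepsilon=\big\lceil C\,(1+\log(1/\varepsilon))^{1/\kappa}\big\rceil,$$

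*for all $0<\varepsilon\le\frac12$ and all $m\le n$,*

$$\mathbf E_\bullet[\tau_{m,n}\mid X]\le2^{-\lfloor(n-m)/n_\varepsilon\rfloor}. \tag{4}$$

*In particular, $\mathbf P_\bullet$-a.s.,*

$$\limsup_{n\to\infty}\frac1n\log\sup_{Q\in\mathscr Q_\varepsilon}\sup_{p,p'}\|p_n-p_n'\|\le-\frac{\log2}{n_\varepsilon}.$$

**Proof.** All probabilities are conditional on $X$, so that disjoint blocks of observations are independent. We may take $m=0$. Write $L=1+\log(1/\varepsilon)$.

We first fix $Q\in\mathscr Q_\varepsilon$. Let $r=N^2$. By Wielandt's theorem [S], $Q^r$ is positive, hence its entries are at least $\varepsilon^r$. Choose $K'$ such that $\delta(Y_k)>K'$ has probability at most $1/(16r)$, whatever the value of $X_k$.

Let $n\ge2r$. With probability at least $7/8$, we have $\delta(Y_k)\le K'$ for the first $r$ and the last $r$ observations. On this event, the entries of $G_{0,r}$ are within a factor $(K'/\varepsilon)^r$ of each other, and so are those of $G_{n-r,n}$. The entries of $G_{0,n}$ are then within a factor $(K'/\varepsilon)^{2r}$ of each other.

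Let $\mu$ be the posterior chain with uniform initial law. Its matrix $\Pi$ is proportional to $G_{0,n}$, so on the same event its entries are at least $N^{-2}(\varepsilon/K')^{2r}$. By (2),

$$\frac{G_{0,n}(x,z)\,G_{0,n}(x',z')}{G_{0,n}(x,z')\,G_{0,n}(x',z)}\le1+a,\qquad a=2N^4(K'/\varepsilon)^{4r}A_2(\mu).$$

The ratio of any two rows of $G_{0,n}^\beta$ is therefore at least $1/(1+a)$ entrywise, whence $\tau(G_{0,n})\le a$.

Apply Corollary 2.4 with $T=\lceil C_1L\rceil\ge\max(16,T_2)$, where $C_1$ is so large that $A_2(\mu)\le e^{-T}$ implies $a\le\frac14$. For $n'=\lceil C_2L^{k_2}\rceil$ we obtain

$$\mathbf E_\bullet\,\tau(G_{0,n'})\le\tfrac18+\tfrac18+\tfrac14=\tfrac12.$$

By submultiplicativity and independence, $\mathbf E_\bullet\,\tau(G_{0,n})\le2^{-l}$ for $n=ln'$.

We now take the supremum over $Q$, for $n=ln'$. Partition $\mathscr Q_\varepsilon$ into at most $(32nL+2)^{N^2}$ classes, such that two matrices in a class have the same zeros, and the logarithms of their other entries differ by at most $1/(32n)$. Within a class, the entries of $G_{0,n}$ vary by a factor at most $e^{1/32}$. Hence each row of $G_{0,n}^\beta$ moves by at most $1/16$ in total variation, and $\tau(G_{0,n})$ varies by at most $1/8$. Picking one matrix in each class, the Markov inequality and a union bound give

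$$\mathbf E_\bullet\,\tau_{0,n}\le\tfrac14+8\,(32\,l\,n'L+2)^{N^2}\,2^{-l}.$$

The right-hand side is at most $\frac12$ for $l=\lceil C_3L\rceil$. Since $k_2+1\le1/\kappa$, we get $\mathbf E_\bullet\,\tau_{0,n_\varepsilon}\le\frac12$ for a suitable $C$. Submultiplicativity and independence yield (4), and the last assertion follows from the Borel–Cantelli lemma. ∎

For a stochastic matrix $Q$ and $0<\varepsilon\le1/(2N)$, let

$$Q_\varepsilon=(1-N\varepsilon)Q+\varepsilon ee^*\in\mathscr Q_\varepsilon.$$

**Proposition 3.2.** *Suppose that Assumption A fails and that $\Delta=\max_i\int\delta\,b_\bullet^i\,d\lambda$ is finite. Let $Q,u,v$ be as in (3). For $n\ge1$, the filters with matrix $Q_\varepsilon$ started from $u$ and $v$ satisfy*

$$\mathbf E_\bullet\|p_n-p_n'\|\ge2(1-N\varepsilon)(1-2N\Delta\,\varepsilon n).$$

**Proof.** For $k\ge1$ we have $p_k=(1-N\varepsilon)[(1-a_k)u+a_kv]+\varepsilon e$, where $a_k$ is the mass given to the support of $v$ by the Bayes update of $p_{k-1}$. Here $a_1=0$, while $a_1'=1$ for the other filter.

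The Bayes update of $(1-a_k)u+a_kv$ gives mass $a_k$ to the support of $v$. The component $\varepsilon e$ has weight at most $N\varepsilon\delta(Y_k)$ after updating. Hence $\mathbf E_\bullet|a_{k+1}-a_k|\le N\varepsilon\Delta$, and likewise for $a_k'$. Finally, $\|p_n-p_n'\|=2(1-N\varepsilon)|a_n-a_n'|$. ∎

When $\Delta$ is finite there is thus a dichotomy. The worst forgetting time over $\mathscr Q_\varepsilon$ is either at most a power of $\log(1/\varepsilon)$, or at least of order $1/\varepsilon$.

**Corollary 3.3 (Short Memory).** *Let Assumption A hold, let $0<\varepsilon\le1/(2N)$, and let $\ell=n_\varepsilon\lceil2\log_2(1/\varepsilon)\rceil$. Given any stochastic matrix $Q$ and any $p$, let $\tilde p_k$ be the value at time $k$ of the filter with matrix $Q_\varepsilon$, started from $p$ at time $\max(k-\ell,0)$. Then for every $n\ge1$,*

$$\mathbf E_\bullet\sup_{Q,p}\frac1n\sum_{k<n}\log\frac{b^*(Y_k)p_k}{b^*(Y_k)\tilde p_k}\le(2N+2)\,\varepsilon.$$

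**Proof.** Let $p_k^\varepsilon$ be the filter with matrix $Q_\varepsilon$ started from $p$ at time $0$. The likelihood $\prod_{k<n}b^*(Y_k)p_k$ equals $p^*G_{0,n}e$, and $Q_\varepsilon\ge(1-N\varepsilon)Q$. Replacing $p_k$ by $p_k^\varepsilon$ therefore lowers the log-likelihood by at most $2N\varepsilon n$.

For $k\le\ell$ we have $\tilde p_k=p_k^\varepsilon$. For $k>\ell$ the entries of $\tilde p_k$ are at least $\varepsilon$, so

$$\log\frac{b^*(Y_k)p_k^\varepsilon}{b^*(Y_k)\tilde p_k}\le\frac{\|p_k^\varepsilon-\tilde p_k\|}{\varepsilon}\le\frac{2\tau_{k-\ell,k}}{\varepsilon}.$$

By (4), the last term has expectation at most $2\varepsilon$. ∎

Without observability, a window of order $1/\varepsilon$ is known to suffice for a correctly specified model [SKLV]. Corollary 3.3 applies in particular to the unconstrained maximum likelihood estimate of $Q$ in a wrong model.

For later use we note a lower bound. It follows from (1) that $p_{k+1}\ge\delta(Y_k)^{-1}Q^*p_k$. Hence, if $Q\in\mathscr Q_\varepsilon$ and $Q^r$ is positive, then

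$$\min_i p_n^i\ge\varepsilon^r\,[\delta(Y_{n-r})\cdots\delta(Y_{n-1})]^{-1},\qquad n\ge r. \tag{5}$$

## 4. Sharp Rates for Conditionally Gaussian Observations

In this section $b$ is as in Example 1.1, and

$$Y_n=h_\bullet(X_n)+\sigma V_n,$$

where $\sigma>0$ and $\{V_n\}$ is a standard Gaussian white noise independent of $X$. We assume that $h^1,\dots,h^N$ are affinely independent. There is then a linear map $a\mapsto u(a)$ from $\mathbb R^N$ to $\mathbb R^d$, and a constant $\Gamma$, such that

$$u(a)^*h^i-a^i\ \text{ does not depend on }i,\qquad|u(a)|\le\Gamma\operatorname{osc}(a), \tag{6}$$

where $|\cdot|$ is the Euclidean norm. Let $\Lambda=\max_i\int\log\delta\;b_\bullet^i\,d\lambda$, which is finite, and let

$$J(p,p')=\sum_i(p'^i-p^i)\log(p'^i/p^i)$$

be the symmetrized relative entropy. By the Pinsker inequality, $\|p-p'\|^2\le J(p,p')$.

**Theorem 4.1.** *Let $p,p'$ be positive.*

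(i) *For every stochastic matrix $Q$ and every $n\ge1$,*

$$\mathbf E_\bullet J(p_n,p_n')\le\frac{\Gamma\,d_H(p,p')^2}{2\sigma\sqrt n}.$$

(ii) *Let $Q\in\mathscr Q_\varepsilon$ have index of primitivity $r$, and put*

$$D=1+r\,(\log(1/\varepsilon)+4\Lambda),\qquad n_*=\max\big(r,\lceil(8N^2\Gamma D/\sigma)^2\rceil\big).$$

*Then for every $n$,*

$$\mathbf E_\bullet\,d_H(p_n,p_n')^2\le2^{-\lfloor n/n_*\rfloor}\,d_H(p,p')^2.$$

**Proof.** We condition on $X$ and write $d_0=d_H(p,p')$. Let $\beta\ge0$ be a deterministic vector with $p^*Q^n\beta>0$. Let $\mu,\mu'$ be the posterior chains started from $p,p'$ and further tilted by $\beta(\xi_n)$, with marginals $\mu_k,\mu_k'$. Consider

$$F(Y_0,\dots,Y_{n-1})=\log\frac{p'^*G_{0,n}\beta}{p^*G_{0,n}\beta}.$$

This function takes values in a fixed interval of length $d_0$, whose midpoint we call $c$. Its gradient with respect to $Y_k$ is the bounded vector

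$$\nabla_kF=\sum_i(\mu_k'(i)-\mu_k(i))\,h^i.$$

Although $\mu_k$ and $\mu_k'$ depend on all the observations, their ratio is proportional to $p_k'/p_k$, which depends only on $Y_0,\dots,Y_{k-1}$. Let $a_k=\log(p_k'/p_k)$, extended by its minimum value outside the common support, and let $u_k=u(a_k)$. By (6), $|u_k|\le\Gamma d_0$ and

$$u_k^*\nabla_kF=J(\mu_k,\mu_k')\ge J(\mu_n,\mu_n').$$

The inequality holds because $\mu$ and $\mu'$ have the same transition probabilities.

Since $u_k$ depends only on $V_0,\dots,V_{k-1}$, the variables $u_k^*V_k$ are orthogonal. Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$\sigma n\,\mathbf E_\bullet J(\mu_n,\mu_n')\le\sigma\sum_{k<n}\mathbf E_\bullet[u_k^*\nabla_kF]=\mathbf E_\bullet\Big[(F-c)\sum_{k<n}u_k^*V_k\Big]\le\frac{d_0}2\,\Gamma d_0\sqrt n. \tag{7}$$

Taking $\beta=e$ proves (i).

For (ii), take $n=n_*$. By (5) and the Markov inequality, there is an event $E$ of probability at least $3/4$ on which all entries of $p_n$ and $p_n'$ are at least $e^{-D}$. Fix $i\ne j$, and put $x=\log(p_n^i/p_n^j)$ and $x'=\log(p_n'^i/p_n'^j)$.

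For $t\in[-D,D]$, choose $\beta(i)=e^t$, $\beta(j)=1$, and $\beta=0$ elsewhere. With $\psi(z)=1/(1+e^{-z})$ we have

$$J(\mu_n,\mu_n')=(x-x')\,[\psi(x+t)-\psi(x'+t)].$$

On $E$ we have $|x|,|x'|\le D$. Moreover $\psi(z+D)-\psi(z-D)\ge\psi(2)-\frac12\ge\frac14$ for $|z|\le D$. Hence, on $E$,

$$\int_{-D}^DJ(\mu_n,\mu_n')\,dt=(x-x')\int_{x'}^x[\psi(z+D)-\psi(z-D)]\,dz\ge\tfrac14(x-x')^2.$$

Now $d_H(p_n,p_n')$ is the maximum of $|x-x'|$ over the pairs $\{i,j\}$, and it is always at most $d_0$. Integrating (7) in $t$ and summing over the pairs, we obtain

$$\mathbf E_\bullet\,d_H(p_n,p_n')^2\le\Big(\frac14+\frac{2N^2\Gamma D}{\sigma\sqrt n}\Big)d_0^2\le\tfrac12d_0^2.$$

It remains to iterate over blocks of length $n_*$, conditionally on the past. ∎

**Remark 4.2 (Both Orders are Optimal).** In Example 1.2 take $x_0=0$ and $x_0'=1$. The event $|x_n|\le1$ has probability of order $n^{-1/2}$, and $J(p_n,p_n')$ is bounded below on it. So the order in (i) is attained.

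Now replace $I$ by the symmetric matrix with off-diagonal entries $\varepsilon$. Then $x_{n+1}=\phi(x_n+V_n)$, where

$$\phi(x)=x+\log\frac{1-\varepsilon+\varepsilon e^{-x}}{1-\varepsilon+\varepsilon e^{x}}.$$

Let $R=\frac12\log(1/\varepsilon)$. On $[-R,R]$ we have $\phi(x)=x+O(\sqrt\varepsilon)$ and $\phi'(x)=1+O(\sqrt\varepsilon)$. By Donsker's theorem there is $c>0$ with the following property for small $\varepsilon$. The Gaussian random walk started anywhere in $[-R/4,R/4]$ stays in $[-R/2,R/2]$ for $\lceil R^2\rceil$ steps, and ends in $[-R/8,R/8]$, with probability at least $c$.

Since $R^2\sqrt\varepsilon\to0$, on this event $x_n$ ends the block in $[-R/4,R/4]$, and $|x_n-x_n'|$ loses at most a factor $2$. Therefore

$$\mathbf E_\bullet\,d_H(p_n,p_n')^2\ge(c/4)^{\lceil n/R^2\rceil},$$

and the time scale $\log^2(1/\varepsilon)$ in (ii) cannot be improved.

## 5. The Linear Tangent Filter and Geometric Ergodicity

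We return to general densities. Suppose that $Q\in\mathscr Q_\varepsilon$ and $b$ are differentiable with respect to a real parameter, the zero entries of $Q$ remaining zero. Let $w_n=\partial p_n$ be obtained by differentiating (1), from an initial condition $(p,w)$ with $p$ positive and $e^*w=0$. Define

$$|w|_p=\operatorname{osc}_i\frac{w^i}{p^i},\qquad\omega(y)=\mathop{\mathrm{osc}}_{(i,j):\,q^{i,j}>0}\partial\log\big(b^i(y)q^{i,j}\big),\qquad\bar\omega=\max_i\int\omega\,b_\bullet^i\,d\lambda.$$

**Theorem 5.1.** *If Assumption A holds and $\bar\omega$ is finite, then $\mathbf E_\bullet\|w_n\|\le|w|_p+\bar\omega\,n_\varepsilon$ for all $n$. For any two initial conditions,*

$$\mathbf E_\bullet\big[\|p_n-p_n'\|+\|w_n-w_n'\|\big]\le\big(2+|w|_p+|w'|_{p'}+14\,\bar\omega\,n_\varepsilon\big)\,2^{-\lfloor n/(3n_\varepsilon)\rfloor}. \tag{8}$$

**Proof.** Let $\mu$ be the posterior chain, and let $s_k=\partial\log(b^{\xi_k}(Y_k)q^{\xi_k,\xi_{k+1}})$. Differentiating $g^*p_n=\mu[g(\xi_n)]$ gives

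$$g^*w_n=\operatorname{Cov}_\mu\Big(g(\xi_n),\ \frac{w^{\xi_0}}{p^{\xi_0}}+\sum_{k<n}s_k\Big). \tag{9}$$

The transition matrix of $\mu$ from time $k$ to time $l$ is of the form $G_{k,l}^\beta$. For $|g|\le1$, conditioning on $\xi_{k+1}$ therefore shows that

$$|\operatorname{Cov}_\mu(g(\xi_n),s_k)|\le\tfrac12\,\omega(Y_k)\,\tau_{k+1,n}. \tag{10}$$

Likewise the initial term in (9) is at most $\frac12|w|_p\,\tau_{0,n}$. The two random factors in (10) are independent given $X$, and

$$\sum_{l\ge m}2^{-\lfloor l/n_\varepsilon\rfloor}\le2n_\varepsilon\,2^{-\lfloor m/n_\varepsilon\rfloor}. \tag{11}$$

With (4), this proves the first claim.

For (8), let $m=\lfloor n/3\rfloor$. For the initial terms and for $k<n-m$, we bound the covariances of the two runs separately, as above. For $k\ge n-m$, the laws of $(\xi_k,\dots,\xi_n)$ under the two posterior chains are within $\tau_{m,k}$ in total variation. The two covariances then differ by at most $6\,\omega(Y_k)\,\tau_{m,k}$. Finally $\|p_n-p_n'\|\le2\tau_{m,n}$. Every interval appearing in these bounds has length at least $m$, so (4) and (11) give (8). ∎

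The comparison of the two runs used only that their observations agree from time $m$ on. So (8) also holds for two observation sequences, each generated as in Section 1, if the expectation is restricted to the event that they agree from time $\lfloor n/3\rfloor$ on.

Suppose now that $X$ is a homogeneous Markov chain with a primitive transition matrix. There are then constants $K_\bullet$ and $0<\rho_\bullet<1$ such that the laws of $X_m$ from any two initial states are within $K_\bullet\rho_\bullet^m$ in total variation. The sequence $Z_n=(X_n,p_n,w_n)$ is a Markov chain on the set of triples $(i,p,w)$ with $p$ positive and $e^*w=0$. The observation $Y_n$ can be adjoined to it, since its conditional law given $Z_n$ depends only on $X_n$.

**Theorem 5.2.** *With the assumptions of Theorem 5.1, the chain $\{Z_n\}$ has a unique invariant probability distribution $\pi$. For every initial state $z=(i,p,w)$, and every function $g$ which is bounded by $1$ and $1$-Lipschitz in $(p,w)$,*

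$$\big|\mathbf E_\bullet[g(Z_n)\mid Z_0=z]-\pi[g]\big|\le C\Big[\rho_\bullet^{n/3}+n_\varepsilon\,(n_\varepsilon+|w|_p)\,2^{-n/(3n_\varepsilon)}\Big],$$

*where $C$ depends only on $K_\bullet$, $\rho_\bullet$ and $\bar\omega$.*

**Proof.** Two copies of the signal can be coupled so that they agree from time $m=\lfloor n/3\rfloor$ on, except with probability $K_\bullet\rho_\bullet^m$. Use the same observation whenever they agree. For two initial states, the expectations of $g(Z_n)$ then differ by at most $2K_\bullet\rho_\bullet^m$ plus the right-hand side of (8).

Apply this to the initial states $z$ and $Z_1$, noting that $|w_1|_{p_1}\le|w|_p+\omega(Y_0)$ by (9). Summing over $n$ shows that the laws of $Z_n$ form a Cauchy sequence in the bounded Lipschitz metric, and gives the stated rate. The same coupling shows that the limit $\pi$ does not depend on $z$.

By (5), $\pi$ is carried by positive vectors $p$. The transition kernel is Feller, so $\pi$ is invariant. Convergence from every initial state implies uniqueness. ∎

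## Appendix A. Proof of Proposition 2.3

We argue by downward induction on $j$. Since $N+1$ paths cannot occupy distinct states, $A_{N+1}=0$. Fix $2\le j\le N$, and assume the proposition for $j+1$.

The idea is as follows. Suppose that $j$ paths can avoid each other, while $j+1$ paths essentially cannot. Then on most time windows the chain contains $j$ nearly disjoint components, each of which mixes. This is a quantitative relative of Blackwell's decomposition of finite nonhomogeneous chains [Bl]. Resampling a sparse set of observations preserves the law of the data, but it moves the log-ratio of the weights of two components like a random walk. The weights are therefore unlikely to be balanced, and $A_j$ is small.

Throughout, $T$ is large, the constants in $O(\cdot)$ depend only on $N$ and $K$, and distances between laws are in total variation. Put

$$m=T^5,\qquad\eta=m^{-4},\qquad\ell=(m^3)^{k_{j+1}},\qquad M=m^{12}.$$

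Since $n\ge T^{k_j}\ge Mm\ell+1$, the set $\{1,\dots,n\}$ contains the $M$ *windows*

$$W=\{t_0,\dots,t_0+m\ell\},\qquad t_0\in\{1,\,1+m\ell,\,\dots,\,1+(M-1)m\ell\}.$$

Within a window, let $t_l=t_0+l\ell$ and $I_l=\{t_{l-1}+1,\dots,t_l\}$ for $1\le l\le m$.

Let $\mu$ be a chain on $\{1,\dots,n\}$ with $A_j(\mu)>0$. Let $\gamma$ be $\mu^{\otimes j}$ conditioned on avoidance at all times. It is the law of a Markov sequence $\boldsymbol\xi_k=(\xi_k^1,\dots,\xi_k^j)$. We write $\{\boldsymbol\xi_k\}$ for the set of occupied states.

For a window $W$, let $\tilde\gamma$ be the law of $j$ paths on $W$ which start from the $\gamma$-law of $\boldsymbol\xi_{t_0}$, and then move independently with the transition probabilities of $\mu$. We say that $W$ is *good for* $\mu$ if

$$A_j(\mu)\ge e^{-m^2},\qquad d_{\rm TV}(\gamma|_W,\tilde\gamma)\le\eta,\qquad A_{j+1}(\mu,I_l)\le e^{-m^3}\quad(1\le l\le m). \tag{12}$$

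**Lemma A.1.** *Let $W$ be good for $\mu$, and let $0\le i<l\le m$. Under $\gamma$, the law of $(\boldsymbol\xi_{t_i},\{\boldsymbol\xi_{t_l}\})$ is within $O(\eta)$ of the product of its marginals.*

**Proof.** For each time $k$ and each state $x$, draw a successor of $x$ according to the transition probabilities of $\mu$ at time $k$, all draws being independent. Let $\Phi:S\to S$ be the resulting random map from time $t_i$ to time $t_l$. Any collection of particles carried by these maps moves like independent particles until two of them occupy the same state.

Let $U,U'$ have the $\tilde\gamma$-law of $\boldsymbol\xi_{t_i}$, with $U,U',\Phi$ independent. By (12), under $\tilde\gamma$ the paths avoid each other on $W$ with probability at least $1-\eta$. Hence each of the sets $\{\Phi(U)\}$ and $\{\Phi(U')\}$ has $j$ points, except with probability $\eta$. For the same reason, the law of $(U,\Phi(U))$ is within $2\eta$ of the $\gamma$-law of $(\boldsymbol\xi_{t_i},\boldsymbol\xi_{t_l})$.

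The measure $\gamma$ has density at most $e^{m^2}$ with respect to $\mu^{\otimes j}$, and so does $\tilde\gamma$ on $W$. If $\{\Phi(U)\}\cup\{\Phi(U')\}$ has more than $j$ points, then some $j+1$ of the $2j$ particles avoid each other on $\{t_i,\dots,t_l\}$, which contains $I_l$. This has probability at most

$$4^je^{2m^2}A_{j+1}(\mu,I_l)\le4^je^{2m^2-m^3}\le\eta.$$

Thus $\{\Phi(U)\}=\{\Phi(U')\}$ except with probability $3\eta$. Since $\{\Phi(U')\}$ is independent of $U$, the law in question is within $5\eta$ of a product law, hence within $15\eta$ of the product of its own marginals. ∎

Let $W$ be good for $\mu$. Let $\mathbf x=(x_1,\dots,x_j)$ be a most likely value of $\boldsymbol\xi_{t_0}$ under $\gamma$, with ties broken by a fixed rule. For $1\le a\le j$ put

$$\alpha_a=\mu[\xi_{t_0}=x_a],\qquad\mu^a=\mu[\,\cdot\mid\xi_{t_0}=x_a],\qquad\pi_l^a=\text{the law of }\xi_{t_l}\text{ under }\mu^a.$$

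Since $N^{-j}\le\gamma[\boldsymbol\xi_{t_0}=\mathbf x]\le\prod_a\alpha_a/A_j(\mu)$, we have

$$A_j(\mu)\le N^j\prod_a\alpha_a. \tag{13}$$

**Lemma A.2.** *Let $W$ be good for $\mu$, and let $\varphi_1,\dots,\varphi_m$ be positive functions on $S$ with $\max\varphi_l\le K^2\min\varphi_l$. Then for $1\le l\le m$,*

$$\sum_z\pi_l^1(z)\pi_l^2(z)=O(\eta), \tag{14}$$

$$\gamma\Big[\prod_a\varphi_l(\xi_{t_l}^a)\Big]=(1+O(\eta))\prod_a\pi_l^a[\varphi_l], \tag{15}$$

*and for $1\le a\le j$,*

$$\mu^a\Big[\prod_l\varphi_l(\xi_{t_l})\Big]\ge\frac12\prod_l\pi_l^a[\varphi_l]. \tag{16}$$

**Proof.** By homogeneity we may assume that $1\le\varphi_l\le K^2$. The event $\boldsymbol\xi_{t_0}=\mathbf x$ has the same probability, at least $N^{-j}$, under $\gamma$ and $\tilde\gamma$. Conditioning on it shows that, on $W$, the law $\gamma[\,\cdot\mid\boldsymbol\xi_{t_0}=\mathbf x]$ is within $O(\eta)$ of $\mu^1\otimes\cdots\otimes\mu^j$. In particular:

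(∗) For $a\ne a'$, independent samples of $\mu^a$ and $\mu^{a'}$ meet in $W$ with probability $O(\eta)$.

This gives (14). Under $\gamma$, the integrand in (15) is a function of $\{\boldsymbol\xi_{t_l}\}$. By Lemma A.1 with $i=0$, conditioning on $\boldsymbol\xi_{t_0}=\mathbf x$ changes its expectation by $O(\eta)$. This gives (15).

For (16), take independent samples of $\mu^1,\dots,\mu^j$ and one further independent sample of $\mu^a$. By (12) and (13), their joint law has density at most $N^{2j}e^{2m^2}$ with respect to $\mu^{\otimes(j+1)}$. By (12), two of these $j+1$ paths meet in $I_l$, except with probability $O(\eta)$. By (∗), the two samples of $\mu^a$ therefore meet in $I_l$, except with probability $O(\eta)$.

The path which follows the first of these two samples until their first meeting in $I_l$, and the second afterwards, has law $\mu^a$. Consequently

$$\mu^a[\xi_{t_{l-1}}=z,\ \xi_{t_l}=z']\ge\pi_{l-1}^a(z)\,\pi_l^a(z')-O(\eta).$$

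Call $z$ *heavy at step $l$* if $\pi_l^a(z)\ge\eta^{1/3}$. The state $x_a$ is heavy at step $0$. If $z$ and $z'$ are heavy at steps $l-1$ and $l$, then

$$\mu^a[\xi_{t_l}=z'\mid\xi_{t_{l-1}}=z]\ge(1-O(\eta^{1/3}))\,\pi_l^a(z').$$

The states which are not heavy contribute a fraction $O(\eta^{1/3})$ of $\pi_l^a[\varphi_l]$. Summing over sequences of heavy states and using the Markov property, we find that the left-hand side of (16) is at least

$$(1-O(\eta^{1/3}))^m\prod_l\pi_l^a[\varphi_l].$$

Since $m\eta^{1/3}=m^{-1/3}$, this proves (16) for large $T$. ∎

We now complete the induction step.

*Resampling.* Choose a window $W$ uniformly at random, and let $Y_1',\dots,Y_m'$ have law $\nu$, all these choices being independent of each other and of $Y$. For $0\le i\le m$, let $Y^{(i)}$ be obtained from $Y$ by substituting $Y_l'$ for $Y_{t_l}$ for $1\le l\le i$. Each $Y^{(i)}$ has law $\nu^{\otimes n}$ and is independent of $W$. With $\mu^{(i)}=\mu_{Y^{(i)}}$, it is therefore enough to bound the probability of

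$$E=\{A_j(\mu^{(m)})>e^{-T}\}.$$

The chain $\mu^{(l)}$ is $\mu^{(l-1)}$ tilted by $\varphi_l(\xi_{t_l})$, where

$$\varphi_l(z)=b^z(Y_l')/b^z(Y_{t_l}),\qquad\max\varphi_l\le K^2\min\varphi_l.$$

Each tilt changes $A_j$ by a factor at most $K^{2j}$. Hence, on $E$,

$$A_j(\mu^{(i)})\ge e^{-T}K^{-2jm}\ge e^{-m^2}\qquad(0\le i\le m).$$

*The window is good at every stage.* Fix $i$. Given $Y^{(i)}$ with $A_j(\mu^{(i)})\ge e^{-m^2}$, let $\gamma^{(i)}$ be the corresponding conditioned law. Its relative entropy with respect to $(\mu^{(i)})^{\otimes j}$ is $-\log A_j(\mu^{(i)})\le m^2$.

Both laws are Markov, and distinct windows share no transition. By the chain rule, the relative entropies of $\gamma^{(i)}|_W$ with respect to the corresponding $\tilde\gamma$ add up, over all windows, to at most $m^2$. By the Pinsker inequality, the second condition in (12) fails for at most $m^2\eta^{-2}=m^{10}$ windows. It thus fails for the chosen window with probability at most $m^{-2}$.

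For the third condition, fix $l$, and condition on $W$ and on the coordinates of $Y^{(i)}$ outside $I_l$. The induction hypothesis, with $m^3$ in place of $T$, applies to the restriction of $\mu^{(i)}$ to $I_l$, which has length $\ell$. Summing over $l$, the third condition fails with probability at most $m\cdot m^{-3}=m^{-2}$.

Let $E'$ be the event that $E$ holds and that $W$ is good for all of $\mu^{(0)},\dots,\mu^{(m)}$. We have shown that

$$\mathbf P[E\setminus E']\le2(m+1)m^{-2}\le4/m. \tag{17}$$

*Effect of the resampling on $A_j$.* We work on $E'$. Define $\alpha_a$ and $\pi_l^a$ from $\mu^{(0)}$, and put

$$R_a=\prod_l\pi_l^a[\varphi_l],\qquad\bar\varphi_l=\prod_a\varphi_l(\xi_{t_l}^a).$$

The law $\gamma^{(i)}$ is $\gamma^{(i-1)}$ tilted by $\bar\varphi_i$. This is a function of $\boldsymbol\xi_{t_i}$ whose values are within a factor $K^{2j}$ of each other. By Lemma A.1 applied to $\mu^{(i-1)}$, this tilt moves the law of $\{\boldsymbol\xi_{t_l}\}$ by $O(\eta)$ for each $l>i$. Therefore

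$$\gamma^{(l-1)}[\bar\varphi_l]=(1+O(m\eta))\,\gamma^{(0)}[\bar\varphi_l].$$

Using (15) and $m^2\eta=m^{-2}$, we get

$$\gamma^{(0)}\Big[\prod_l\bar\varphi_l\Big]=\prod_l\gamma^{(l-1)}[\bar\varphi_l]\le2\prod_aR_a.$$

On the other hand, (16) gives

$$\mu^{(0)}\Big[\prod_l\varphi_l(\xi_{t_l})\Big]\ge\frac12\max_a\alpha_aR_a.$$

Combining these two bounds with (13),

$$A_j(\mu^{(m)})=A_j(\mu^{(0)})\,\frac{\gamma^{(0)}[\prod_l\bar\varphi_l]}{\big(\mu^{(0)}[\prod_l\varphi_l(\xi_{t_l})]\big)^j}\le2(2N)^j\,\frac{\prod_a\alpha_aR_a}{(\max_a\alpha_aR_a)^j}\le2(2N)^j\exp\Big(-\Big|\log\frac{\alpha_1R_1}{\alpha_2R_2}\Big|\Big).$$

For large $T$, the event $E'$ thus implies that

$$\Big|\log\frac{\alpha_1}{\alpha_2}+\sum_{l=1}^m\log\frac{\pi_l^1[\varphi_l]}{\pi_l^2[\varphi_l]}\Big|\le2T. \tag{18}$$

*Anticoncentration.* We now condition only on $(Y,W)$, on the event that $W$ is good for $\mu^{(0)}$. Then the $\alpha_a$ and $\pi_l^a$ are fixed, while $Y_1',\dots,Y_m'$ are still independent with law $\nu$. Up to an additive constant, the $l$th summand in (18) is $g_{u_l,v_l}(Y_l')$, where

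$$g_{u,v}(y)=\log\frac{b^*(y)u}{b^*(y)v},$$

and where $u_l$ and $v_l$ are the probability vectors proportional to $\pi_l^1(z)/b^z(Y_{t_l})$ and $\pi_l^2(z)/b^z(Y_{t_l})$.

We have $u_l\le K\pi_l^1$ and $v_l\le K\pi_l^2$. By (14), $u_l^*v_l=O(\eta)$, and hence

$$\|u_l-v_l\|=2-2\sum_z\min(u_l^z,v_l^z)\ge2-2\sqrt{N\,u_l^*v_l}\ge1.$$

For probability vectors $u\ne v$, the function $g_{u,v}$ is not $\nu$-a.s. constant. Otherwise linear independence would give $u=cv$ for some $c$, and then $c=1$. Also, $g_{u,v}$ is continuous in $(u,v)$, and $|g_{u,v}|\le\log K$ holds $\nu$-a.s. By compactness, its variance under $\nu$ is bounded below by some $c_0>0$ on the set $\|u-v\|\ge1$.

The sum in (18) thus has $m$ independent terms, each with variance at least $c_0$ and each within $2\log K$ of its mean. By the Berry–Esseen theorem for independent summands, its distribution function is uniformly within $C/\sqrt m$ of that of a Gaussian law with variance at least $c_0m$. Hence (18) has conditional probability at most $C'T/\sqrt m$, where $C'$ depends only on $K$ and $c_0$. Together with (17),

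$$\mathbf P[E]\le4T^{-5}+C'T^{-3/2}\le1/T$$

for all $T\ge T_j$, where $T_j$ depends only on $N$, $K$, $c_0$ and $T_{j+1}$. This completes the induction. ∎
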